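# Generalized Super-Twisting Control with a Direction-Dependent Gain for Full-Rank Polytopic Plants with Stable Internal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geromel, Nunes and Hsu proved that a Multivariable Generalized Super-Twisting Algorithm (MGSTA) stabilizes a polytopic linear plant with a guaranteed cost, provided that certain Linear Matrix Inequalities (LMIs) are feasible. This paper removes the feasibility hypothesis by letting the gain depend on the direction of the sliding variable. Only their standing assumptions remain: Hurwitz internal dynamics, input matrices of full row rank and Lipschitz disturbances. An explicit tuning rule gives global stability and a second-order sliding mode within an explicit time. If the control magnitude is unconstrained, the guaranteed cost can be made smaller than any bound certified by their LMIs. Constant gains suffice whenever those LMIs are feasible. With redundant inputs, the stability statement excludes the integrator component in the kernel of the input matrix; a leakage term keeps it bounded under bounded disturbances. The result covers a plant family that no constant-gain MGSTA can regulate and no linear time-invariant compensator can stabilize.

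## 1 Introduction

Levant's super-twisting algorithm [5] rejects Lipschitz disturbances exactly, in finite time, with a continuous input. Moreno [6] added linear terms to cope with state-dependent perturbations, and Nagesh and Edwards [10] gave a multivariable version built on the unit vector.

Uncertainty in the input matrix $B$ is the main obstacle in the multivariable case. Scalar gains were obtained in [9] under hypotheses that include a positive definite symmetric part. Sufficient conditions for full-matrix gains were derived from passivity in [7], and LMI synthesis was introduced in [3].

Our starting point is the work of Geromel, Nunes and Hsu [4], which allows internal dynamics and polytopic uncertainty in every plant matrix. Its main result, Theorem 3, yields global stability and a guaranteed cost if a set of LMIs is feasible. For plants without internal dynamics, Nunes and Hsu [11] recently obtained less conservative LMIs by a Householder argument. Both designs need a constant $K$ such that $BK+K^TB^T<0$ for all $B$. They also limit the size of the uncertainty: for a scalar $B\in[1,b]$, they are infeasible when $b\ge14$ and $b\ge34$, respectively (Section 7).

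This paper shows that the standing assumptions of [4] are enough. We keep the structure of the controller and its square-root scaling function, and replace the product $K\sigma$ by a continuous map obtained from a small quadratic program. The improvements over [4, Theorem 3] are the following.

- There is no feasibility hypothesis. The disturbance bound is arbitrary and the internal dynamics need no common Lyapunov matrix. The remaining rank condition on $B$ is necessary for any controller.
- Every value above the cost of the ideal sliding motion can be guaranteed. All bounds certified in [4] lie above that cost.
- The reaching time is bounded explicitly. The switching amplitude of the integrator can approach a lower bound on the input rate that holds for every controller.

The key step is an identity that eliminates $B$ and the gain from the integrator equation. They then enter the analysis only through the derivative of $\|\sigma\|$, so the gain need not be linear or monotone.

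Several ingredients are borrowed. The gain is a pointwise minimum-norm law in the sense of [2]. The coordinates of the Lyapunov function come from [6, 8]. A piecewise Lyapunov function for the scalar algorithm appears in [12]. The decomposition into two subsystems and the use of a maximum of Lyapunov functions follow [4].

Section 2 states the problem. Sections 3 and 4 treat stability and performance. Section 5 contains the main theorem and its constant-gain version. Section 6 proves finite-time convergence, Section 7 gives examples and Section 8 concludes.

### 1.1 Notation

The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ is the norm of $L^2[0,\infty)$. We write $\mathbb K=\{1,\dots,N\}$, co for the convex hull and $\mathbf 1$ for an indicator function. Solutions are those of Filippov [1], and every statement applies to all solutions. Equation numbers of [4] refer to its arXiv version.

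## 2 Problem statement

The plant is
$$
\dot\zeta=A\zeta+E\sigma,\qquad \dot\sigma=C\zeta+D\sigma+Bu+f(t), \tag{1}
$$
with $\zeta\in\mathbb R^p$, $\sigma\in\mathbb R^n$ and $u\in\mathbb R^m$. The assumptions are those of [4].

- **(A1)** The constant tuple $(A,E,C,D,B)$ is an unknown element of $\mathbb M=\mathrm{co}\{(A,E,C,D,B)_i\}_{i\in\mathbb K}$.
- **(A2)** $A$ is Hurwitz throughout $\mathbb M$.
- **(A3)** Every $B\in\mathbb B=\mathrm{co}\{B_i\}_{i\in\mathbb K}$ has rank $n$.
- **(A4)** $f$ is Lipschitz, with $\|\dot f\|\le\delta$ almost everywhere.

With $c(\sigma)=\|\sigma\|^{-1/2}+\alpha$ and $\alpha>0$, the controller of [4] is
$$
u=K_0\zeta+c(\sigma)K_1\sigma+K_2\bar\eta,\qquad \dot{\bar\eta}=c(\sigma)^2\sigma . \tag{2}
$$
Its cost is $\|\xi\|_2^2$, where $\xi=H_0\zeta$, $H_0=H+JK_0$, and $H,J$ are given weights.

Theorem 3 of [4] says that a solution of the LMIs (52)–(55) of that paper provides gains for which the origin of $(\zeta,\sigma,\bar\eta+(BK_2)^{-1}f)$ is globally asymptotically stable. It also provides a bound $\theta$ on the cost from a given initial condition. The tolerated $\delta$ is computed afterwards from the gains.

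We seek these conclusions from (A1)–(A4) alone. Assumption (A2) is the stability of the motion on $\sigma=0$. The next lemma explains the role of (A3).

**Lemma 1.** *Let $u=K_a\bar\eta(t)+\varphi(\zeta,\sigma)$, where $K_a$ is constant, $\bar\eta$ is generated in any way, and $\varphi$ is continuous with $\varphi(0,0)=0$. If $(\zeta,\sigma)\to0$ for every constant $f$, then $BK_a$ has rank $n$.*

**Proof.** Suppose $y^TBK_a=0$ with $y\ne0$, and take $f\equiv y$. Then $y^T\dot\sigma\to\|y\|^2$, which contradicts $\sigma\to0$. ∎

Taking $K_a=I_m$ shows that (A3) is necessary for any controller. Taking $K_a=K_2$ shows that (2) needs $BK_2$ to be nonsingular throughout $\mathbb B$. Section 7.3 shows that (A3) does not ensure that such a $K_2$ exists.

## 3 Robust MGSTA Lyapunov control design

Assume (A1)–(A4) from now on and fix any $K_0\in\mathbb R^{m\times p}$. The proposed law is
$$
u=K_0\zeta+c(\sigma)\Phi(\sigma)+\eta,\qquad \dot\eta=\ell\,c(\sigma)^2\Phi(\sigma), \tag{3}
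$$
with $\ell>0$. We call $\Phi:\mathbb R^n\to\mathbb R^m$ a *gain map of level $k>0$* if it is continuous and, for some $\bar k$ and all $\sigma$,
$$
\|\Phi(\sigma)\|\le\bar k\|\sigma\|,\qquad \sigma^TB_i\Phi(\sigma)\le-k\|\sigma\|^2,\quad i\in\mathbb K. \tag{4}
$$
The second inequality then holds for all $B\in\mathbb B$. If $\Phi(\sigma)=K\sigma$ and $\eta=\ell K\bar\eta$, then (3) is exactly (2) with $K_1=K$ and $K_2=\ell K$.

By (A3) and compactness,
$$
\mu=\min\{\|B^Te\|:\ B\in\mathbb B,\ \|e\|=1\}>0 .
$$

**Lemma 2.** *Let $\pi(\sigma)$ be the element of least norm of $\mathrm{co}\{B_i^T\sigma\}_{i\in\mathbb K}$. For every $k>0$,*
$$
\Phi(\sigma)=-k\,\frac{\|\sigma\|^2}{\|\pi(\sigma)\|^2}\,\pi(\sigma),\qquad \Phi(0)=0, \tag{5}
$$
*is a gain map of level $k$ with $\bar k=k/\mu$.*

**Proof.** We have $\|\pi(\sigma)\|\ge\mu\|\sigma\|$. The optimality condition for projection onto a convex set gives $\sigma^TB_i\pi(\sigma)\ge\|\pi(\sigma)\|^2$. These two facts prove (4).

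If $\sigma_j\to\sigma$, every accumulation point of the bounded sequence $\pi(\sigma_j)$ lies in $\{B^T\sigma:B\in\mathbb B\}$ and has least norm there. It therefore equals $\pi(\sigma)$. Hence $\pi$ is continuous, and so is $\Phi$, by (4) at the origin. ∎

The map (5) is positively homogeneous of degree one, so it acts as a gain that depends only on the direction of $\sigma$.

We set $c(\sigma)\Phi(\sigma)=0$ at $\sigma=0$, which makes $u$ continuous. The only discontinuity is in $\dot\eta$ at $\sigma=0$, where the Filippov inclusion gives $\|\dot\eta\|\le\ell\bar k$. The right-hand side grows at most linearly in the state, so solutions exist for all $t\ge0$.

Put $C_0=C+BK_0$ and $z=B\eta+f+C_0\zeta$. The closed loop is the feedback connection of
$$
\mathcal S_L:\qquad \dot\zeta=A\zeta+E\sigma,\qquad d=\dot f+C_0A\zeta+C_0E\sigma \tag{6}
$$
and
$$
\mathcal S_N:\qquad \dot\sigma=z+D\sigma+c(\sigma)B\Phi(\sigma),\qquad \dot z=\ell c(\sigma)^2B\Phi(\sigma)+d . \tag{7}
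$$

### 3.1 Lyapunov function candidates

Choose $\rho>0$ and a matrix $S>0$, depending continuously on the plant, such that throughout $\mathbb M$
$$
A^TS+SA+4\rho S\le0,\qquad A^TC_0^TC_0A\le\rho^2S . \tag{8}
$$
This is always possible. By compactness, $A+2\rho I$ is Hurwitz on $\mathbb M$ for small $\rho$. One can then take a large fixed multiple of the solution $S_0$ of $(A+2\rho I)^TS_0+S_0(A+2\rho I)=-I$. Define
$$
\gamma=\max_{\mathbb M}\big(\|C_0E\|+\|S^{1/2}E\|\big),\qquad \bar D=\max_{i\in\mathbb K}\|D_i\| .
$$

The tuning rule has three free parameters $L,\ell,\alpha>0$:
$$
L>\delta,\qquad \alpha\ell\ge2\rho,\qquad \chi:=\frac{\alpha^2L}{2}-\gamma>0,\qquad k=\frac L\ell+5\ell+\frac{3\bar D}{\alpha}. \tag{9}
$$
In the rest of the paper, $\Phi$ is a gain map of this level $k$. Abbreviate
$$
r=\|\sigma\|,\quad s=\sqrt r+\alpha r,\quad g=L/\ell,\quad \kappa=\bar D/\alpha,\quad h=g+2\ell+2\kappa .
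$$
The candidate for $\mathcal S_L$ is $v(\zeta)=\sqrt{\zeta^TS\zeta}$. The candidate for $\mathcal S_N$ is
$$
V=\max\{V_1,V_2\},\qquad V_1=\|z-\ell c(\sigma)\sigma\|+\ell\Big(\sqrt r+\frac{\alpha r}2\Big),\qquad V_2=hs, \tag{10}
$$
where $c(\sigma)\sigma=0$ at $\sigma=0$. It is continuous. Since $\|c(\sigma)\sigma\|=s$ and $2\ell\le h\le k$,
$$
\max\{hs,\ \|z\|/2\}\le V\le\|z\|+ks . \tag{11}
$$

### 3.2 The linear subsystem $\mathcal S_L$

**Lemma 3.** *Almost everywhere along (6),*
$$
\dot v\le-2\rho v+\|S^{1/2}E\|\,r,\qquad \|d\|\le\delta+\rho v+\|C_0E\|\,r . \tag{12}
$$

**Proof.** The function $v(\zeta(t))$ is locally Lipschitz, and its derivative vanishes almost everywhere on $\{v=0\}$. Elsewhere, the first inequality in (8) gives
$$
v\dot v=\zeta^TS(A\zeta+E\sigma)\le-2\rho v^2+v\|S^{1/2}E\|\,r .
$$
The second inequality in (8) gives $\|C_0A\zeta\|\le\rho v$, which bounds $d$. ∎

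### 3.3 The nonlinear subsystem $\mathcal S_N$

**Lemma 4.** *Along every solution, for $0\le t_1\le t_2$,*
$$
V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\mathbf 1_{\{V>0\}}\,F\,dt,\qquad F=-L-\frac{\alpha\ell}2V-\frac{\alpha^2L}2r+\|d\| . \tag{13}
$$

**Proof.** We first show that $\dot V\le F$ at almost every time with $\sigma\ne0$. There $V_1$, $V_2$ and $V$ are locally Lipschitz in time. When all three are differentiable, $\dot V=\dot V_j$ for any $j$ with $V_j=V$.

Let $e=\sigma/r$, $c=c(\sigma)$ and $k'=k-\kappa=h+3\ell$. Note that $cr=s$, $s\ge\sqrt r$ and $s\ge\alpha r$, so $\|D\sigma\|\le\kappa s$. From (4) and (7),
$$
\dot r\le e^Tz-k's . \tag{14}
$$

*Case $V=V_2$.* Here $\|z\|\le V_1+\ell\alpha r/2\le(h+\ell)s$. Thus (14) gives $\dot r\le-2\ell s$, and
$$
\dot V_2=h\Big(\frac1{2\sqrt r}+\alpha\Big)\dot r\le-\ell h-2\alpha\ell hs .
$$
This is at most $F$, because $\ell h\ge L$, $hs=V$ and $s\ge\alpha r$.

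*Case $V=V_1$.* Let $w=z-\ell c\sigma$ and $a=\|w\|$. The inequality $V_1\ge V_2$ gives
$$
a\ge(h-\ell)s>0 . \tag{15}
$$
Eliminating $B\Phi(\sigma)$ between the two equations in (7), we obtain
$$
\dot z=\ell c\,(\dot\sigma-z-D\sigma)+d .
$$
Since $\frac{d}{dt}(c\sigma)=c\dot\sigma-\frac{\dot r}{2\sqrt r}e$, it follows that
$$
\dot w=-\ell c\,(z+D\sigma)+\frac{\ell\dot r}{2\sqrt r}\,e+d . \tag{16}
$$

Put $\tau=e^Tw/a\in[-1,1]$. Then $w^Tz/a=a+\ell s\tau$ and $e^Tz=a\tau+\ell s$. Therefore
$$
\dot V_1\le-\ell c\,(a+\ell s\tau-\kappa s)+\ell\Big(\frac{1+\tau}{2\sqrt r}+\frac\alpha2\Big)\dot r+\|d\| .
$$
The coefficient of $\dot r$ is nonnegative, so we may insert (14). Splitting $c=r^{-1/2}+\alpha$ yields
$$
\dot V_1\le\frac{\ell}{\sqrt r}\,\Gamma\Big(\frac{1+\tau}2\Big)+\alpha\ell\,\Gamma\Big(\frac12\Big)+\|d\|, \tag{17}
$$
where
$$
\Gamma(q)=-(1-q\tau)a+\big[\ell(q-\tau)+\kappa-qk'\big]s .
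$$

For $q=(1+\tau)/2\in[0,1]$ we have $q-\tau=1-q$ and $1-q\tau\ge1-q$. Using (15) and $k'\ge h-2\ell=g+2\kappa$,
$$
\Gamma(q)\le-\big[(1-q)(h-2\ell)+qk'-\kappa\big]s\le-gs .
$$
For $q=1/2$, using $k'=g+5\ell+2\kappa$ and $V_1\le a+\ell s$,
$$
\Gamma\Big(\frac12\Big)\le-\frac a2+\Big(\frac{3\ell}2+\kappa-\frac{k'}2\Big)s=-\frac a2-\Big(\ell+\frac g2\Big)s\le-\frac{V_1}2-\frac{gs}2 .
$$
Substituting both bounds in (17) and using $\ell g=L$ gives $\dot V_1\le F$.

*Integration.* The function $\sigma(t)$ is continuously differentiable. If $\sigma=0$ and $V>0$, then $\dot\sigma=z\ne0$, so this zero of $\sigma$ is isolated. By continuity of $V$, the inequality $\dot V\le F$ can thus be integrated over each component of the open set $\{t\in(t_1,t_2):V(t)>0\}$.

The function $V$ vanishes at all endpoints of these components, except possibly $t_1$ and $t_2$. Its increments over the components therefore add up to $V(t_2)-V(t_1)$, which proves (13). ∎

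The bound (13) contains no factor $c(\sigma)$. This factor is what prevented the two Lyapunov functions from being added in [4].

**Theorem 1.** *Under (9), the function $\nu=v+V$ satisfies*
$$
\nu(t_2)-\nu(t_1)\le-\int_{t_1}^{t_2}\Big(\rho\nu+\chi\|\sigma\|+(L-\delta)\mathbf 1_{\{V>0\}}\Big)dt . \tag{18}
$$
*In particular $\nu(t)\le e^{-\rho t}\nu(0)$, and the origin of $(\zeta,\sigma,z)$ is globally asymptotically stable, uniformly in the plant and the disturbance.*

**Proof.** Where $V>0$, (9) and (12) give $F+\dot v\le-(L-\delta)-\rho\nu-\chi r$. Where $V=0$, we have $r=0$ and $\dot v\le-2\rho v\le-\rho\nu$. Integration and Lemma 4 give (18), and the exponential bound follows by comparison. Stability follows from (11), since $S$ and $S^{-1}$ are bounded on $\mathbb M$. ∎

If $m=n$, then $z$ determines $\eta$, and Theorem 1 concerns the whole closed-loop state, as in [4].

The same can be arranged for $m>n$ whenever some constant $K_a\in\mathbb R^{m\times n}$ makes $BK_a$ nonsingular on $\mathbb B$. Apply Lemma 2 to the matrices $B_iK_a$ to obtain a map $\Phi_a$, and use $\Phi=K_a\Phi_a$ and $\eta=K_a\bar\eta$, with $n$ integrators. By Lemma 1, this covers every family that a law of the form (2) can regulate.

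Otherwise, the component of $\eta$ in $\ker B$ does not act on the plant and need not converge. Section 6 shows how to bound it.

## 4 Robust performance analysis

Fix an initial condition $(\zeta_0,\sigma_0,\eta_0)$ and a bound $\|f(0)\|\le\delta_0$. By (11), $\nu(0)$ is at most
$$
\nu_0=\max_{\mathbb M}\big\{v(\zeta_0)+\|B\eta_0+C_0\zeta_0\|\big\}+\delta_0+k\big(\sqrt{\|\sigma_0\|}+\alpha\|\sigma_0\|\big). \tag{19}
$$
Define
$$
\theta_*(K_0)=\max_{\mathbb M}\|H_0e^{At}\zeta_0\|_2^2,\qquad \gamma_2=\max_{\mathbb M}\|H_0e^{At}E\|_2 .
$$
The first number is the worst-case cost of the ideal sliding motion from $\zeta_0$.

**Theorem 2.** *Under (9), every plant and disturbance satisfy*
$$
\Big|\,\|\xi\|_2-\|H_0e^{At}\zeta_0\|_2\Big|\le\frac{\gamma_2\nu_0}{\chi}. \tag{20}
$$
*Hence $\big(\sqrt{\theta_*(K_0)}+\gamma_2\nu_0/\chi\big)^2$ is a guaranteed cost.*

**Proof.** Inequality (18) gives $\int_0^\infty\|\sigma\|\,dt\le\nu_0/\chi$. The difference $\xi(t)-H_0e^{At}\zeta_0$ is the convolution of $H_0e^{At}E$ with $\sigma$. Young's inequality gives (20). ∎

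The function $\theta_*$ is a maximum of convex quadratic functions of $K_0$. Its minimization is thus a convex problem, independent of the super-twisting parameters.

## 5 Design and LMI-based conditions

We can now state the main result.

**Theorem 3.** *Assume (A1)–(A4), with any $\delta$. Let $K_0$, the initial condition, $\delta_0$, $L>\delta$ and $\ell>0$ be arbitrary, and let $\theta>\theta_*(K_0)$. Then (9) and*
$$
\gamma_2\nu_0\le\chi\big(\sqrt\theta-\sqrt{\theta_*(K_0)}\big) \tag{21}
$$
*hold for all sufficiently large $\alpha$. For any $\alpha$ satisfying them, use (3) with the map (5) or any other gain map of level $k$. Then, for all plants and disturbances, the origin of $(\zeta,\sigma,z)$ is globally asymptotically stable and $\|\xi\|_2^2\le\theta$. The true worst-case cost tends to $\theta_*(K_0)$ as $\alpha\to\infty$.*

**Proof.** The constants $\rho$, $\gamma$ and $\gamma_2$ do not depend on $\alpha$, and $k$ is bounded for $\alpha\ge2\rho/\ell$. Thus $\nu_0$ grows at most linearly in $\alpha$, whereas $\chi$ grows quadratically. This proves the first claim and shows that $\gamma_2\nu_0/\chi\to0$. The remaining claims follow from Lemma 2 and Theorems 1 and 2. ∎

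The theorem also improves on [4] for the unmodified controller (2).

**Corollary 1.** *Suppose that the LMIs*
$$
B_iK+K^TB_i^T+2I_n\le0,\qquad i\in\mathbb K, \tag{22}
$$
*have a solution $K$. Then the conclusions of Theorem 3 hold for (2) with $K_1=kK$ and $K_2=\ell kK$, and stability concerns the whole closed-loop state.*

*If the LMIs (52)–(55) of [4] have a solution with gain $K_0$ and cost bound $\theta$, then (22) is feasible and $\theta>\theta_*(K_0)$. Constant gains can therefore guarantee a cost strictly below $\theta$, for any prescribed $\delta$.*

**Proof.** The map $\Phi(\sigma)=kK\sigma$ satisfies (4), and $BK_2$ is nonsingular on $\mathbb B$. The initial value $\eta_0=\ell kK\bar\eta_0$ stays bounded as $\alpha\to\infty$, so the proof of Theorem 3 applies.

Now let $(Q,X,Y,W)$ be the matrix variables of a solution in [4], so that $K_0=WQ^{-1}$. Let $Y_1$ consist of the first $n$ columns of $Y$. The leading $n\times n$ block of [4, (52)] is $B_iY_1+Y_1^TB_i^T$ plus a positive semidefinite matrix. This block is negative definite, so a positive multiple of $Y_1$ solves (22).

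Delete the middle block row and column of [4, (53)]. A Schur complement and a congruence give
$$
A^TQ^{-1}+Q^{-1}A+H_0^TH_0<0\quad\text{on }\mathbb M .
$$
Hence $\theta_*(K_0)\le\zeta_0^TQ^{-1}\zeta_0$, and [4, (55)] makes this number smaller than $\theta$. ∎

The same leading-block argument shows that the LMIs of [11, Corollary 1] imply (22).

Lowering the cost by increasing $\alpha$ raises the initial control effort. Theorem 3 of [4] does not constrain this effort either. We make no comparison under the optional magnitude constraint [4, (59)].

## 6 The realization of second-order sliding modes

**Theorem 4.** *Under (9), $\sigma(t)=\dot\sigma(t)=0$ for all $t\ge T$, where*
$$
T=\frac1\rho\ln\Big(1+\frac{2\rho\nu_0}{L-\delta}\Big). \tag{23}
$$
*With the map (5), for almost all $t\ge T$,*
$$
\|\dot\eta\|\le\frac{L+5\ell^2+3\ell\bar D/\alpha}{\mu}. \tag{24}
$$
*Conversely, for some plant and disturbance, every input that eventually keeps $\sigma\equiv0$ satisfies $\liminf_{t\to\infty}\|u(t)\|/t\ge\delta/\mu$, up to a null set of times.*

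**Proof.** Put $\varepsilon=L-\delta$, $x=\rho\nu_0/\varepsilon$ and $t_1=\rho^{-1}\ln\max\{1,x\}$. For $t\ge t_1$, Theorem 1 gives $\rho v\le\rho\nu\le\varepsilon$. Then $F\le0$ by (9) and (12), so $V$ is nonincreasing on $[t_1,\infty)$.

Suppose $V(t)>0$ for some $t\ge t_1$. Then $V>0$ on $[t_1,t]$, and (18) gives
$$
\frac\varepsilon\rho<\nu(t)+\frac\varepsilon\rho\le e^{-\rho(t-t_1)}\Big(\nu(t_1)+\frac\varepsilon\rho\Big).
$$
Since $\rho\nu(t_1)/\varepsilon\le\min\{1,x\}$, it follows that
$$
e^{\rho t}<\max\{1,x\}\,(1+\min\{1,x\})\le1+2x .
$$
Thus $V=0$ for $t\ge T$, which means $\sigma=z=0$ and hence $\dot\sigma=0$. Inequality (24) is the bound $\|\dot\eta\|\le\ell k/\mu$.

For the converse, choose a plant and a unit vector $e$ with $\|B^Te\|=\mu$, and let $f(t)=\delta te$. While $\sigma\equiv0$, we have $\zeta\to0$ and
$$
\mu\|u\|\ge|e^TBu|=|\delta t+e^TC\zeta| .
$$
Dividing by $\mu t$ concludes the proof. ∎

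No controller can therefore maintain sliding for all plants and disturbances with a rate limit below $\delta/\mu$. The bound (24) approaches this value when $L$ is close to $\delta$ and $\ell$ is small. Theorem 3 allows both choices while the cost approaches $\theta_*(K_0)$.

Alternatively, fix $\alpha$, set $\ell=\sqrt L$ and let $L\to\infty$. Then $\nu_0=O(\sqrt L)$, so both $T$ and the error in (20) are $O(L^{-1/2})$.

It remains to bound the component of $\eta$ in $\ker B$. If $f$ is bounded, then so is $\dot f+\lambda f$ for each $\lambda>0$, and the following variant applies.

**Corollary 2.** *Let $\lambda>0$ and suppose $\|\dot f+\lambda f\|\le\delta$. Replace the integrator in (3) by $\dot\eta=\ell c(\sigma)^2\Phi(\sigma)-\lambda\eta$, and replace $A$ by $A+\lambda I$ in the second inequality of (8). Then Theorems 1–3 and the reaching time (23) remain valid. Moreover, $u$ is bounded and $\limsup_{t\to\infty}\|u(t)\|\le\ell\bar k/\lambda$.*

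**Proof.** Now $d=\dot f+\lambda f+C_0(A+\lambda I)\zeta+C_0E\sigma$, so (12) still holds. The equation for $z$ acquires the term $-\lambda z$. In Lemma 4 this affects only the case $V=V_1$, where it adds $-\lambda(a+\ell s\tau)$ to $\dot V_1$. This quantity is nonpositive by (15) and $h\ge2\ell$. The other steps are unchanged.

For $t\ge T$ we have $\|\dot\eta+\lambda\eta\|\le\ell\bar k$ and $u=K_0\zeta+\eta$, which gives the bound on $u$. ∎

## 7 Examples

### 7.1 The chain of trailers

The example of [4, Section 7] has
$$
B=\begin{bmatrix}(\mathcal F_1+\mathcal F_2)/m_1&-\mathcal F_2/m_1\\-\mathcal F_2/m_2&(\mathcal F_2+\mathcal F_3)/m_2\end{bmatrix},
$$
where $\mathcal F_j$ is the effectiveness of actuator $j$. The design there allows the first actuator to fail, with $m_1=1$ and $m_2,m_3\in[2,3]$.

Let the three masses range instead over arbitrary compact intervals in $(0,\bar m]$. Let $\mathcal F\in[0,1]^3$ satisfy $\sum_j\mathcal F_j\ge2$, so that any one actuator may be lost. Every convex combination of these input matrices has the form
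$$
\begin{bmatrix}b_1+b_2&-b_2\\-b_2'&b_2'+b_3\end{bmatrix},\qquad b_j\ge\frac{\bar{\mathcal F}_j}{\bar m},\quad b_2'\ge\frac{\bar{\mathcal F}_2}{\bar m},
$$
where the averaged vector $\bar{\mathcal F}$ has at most one zero entry. The determinant $b_1b_2'+b_1b_3+b_2b_3$ is positive, so (A3) holds.

The matrix $A$ of that example is block triangular, with two negative scalar blocks and a damped oscillator block. Thus (A2) also holds, and Theorems 3 and 4 apply for all such mass ranges.

The earlier LMIs do not allow this. Let $\mu'$ be the first multiplier in the matrix $Z_d$ of [4], and put $x_i=-(B_iY_1)_{22}/\mu'$. The $(2,2)$ entry of the Schur complement of [4, (52)] forces
$$
x_i^2-2x_i+\tfrac14<0 .
$$
The corresponding LMI in [11, Corollary 1] forces
$$
x_i^2-\tfrac32x_i+\tfrac1{16}<0 .
$$
The roots of these polynomials have ratios $7+4\sqrt3<14$ and $17+12\sqrt2<34$. For two vertices that differ only in $m_2$, the values $x_i$ are inversely proportional to $m_2$. The LMIs are therefore infeasible once $m_2$ varies by a factor of 14 and 34, respectively. Applied to the $(1,1)$ entry, the same computation proves the scalar claim of Section 1.

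### 7.2 A square family for which (22) fails

Let
$$
B=\begin{bmatrix}b_1&b_2\\-b_3&b_4\end{bmatrix},\qquad b_1,\dots,b_4\in[1,11].
$$
Since $\det B\ge2$, Theorems 3 and 4 apply to any polytope satisfying (A2) with these input matrices.

Let $B_j$ be the vertex with $b_j=11$ and the other three parameters equal to 1. Take $y_1=(1,2)^T$, $y_2=(1,-2)^T$, $y_3=(2,1)^T$ and $y_4=(2,-1)^T$. The rows $y_j^TB_j$ are $(9,3)$, $(3,9)$, $(-9,3)$ and $(3,-9)$, so $\sum_jy_jy_j^TB_j=0$.

Consequently $\sum_jy_j^TB_jKy_j=0$ for every $K$. No constant gain makes the symmetric part of $BK$ negative definite on this family. Thus (22) and the LMIs of [4, 11] are all infeasible.

### 7.3 A family beyond all constant gains

Consider $\dot\sigma=Bu+f$ with vertices
$$
B_1=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0&-1\\0&1&0\end{bmatrix},\qquad B_3=\begin{bmatrix}1&1&1\\1&1&-1\end{bmatrix}.
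$$

**Proposition 1.** *This family satisfies (A3). No law (2) achieves $\sigma\to0$ for all $B\in\mathbb B$ and all constant $f$. No finite-dimensional linear time-invariant compensator makes the closed loop asymptotically stable for all $B\in\mathbb B$.*

**Proof.** For $B=\sum_i\lambda_iB_i$, the first two columns have determinant $\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3$. This is positive except at the vertices, which have rank two. Hence (A3) holds.

The minors of $B_1,B_2,B_3$ on the column pairs $(12,13,23)$ are $(0,1,0)$, $(0,0,1)$ and $(0,-2,-2)$. By the Cauchy–Binet formula, every $K\in\mathbb R^{3\times2}$ satisfies
$$
2\det B_1K+2\det B_2K+\det B_3K=0 .
$$
Since $\mathbb B$ is connected, $BK$ is singular for some $B\in\mathbb B$. Lemma 1 then excludes (2).

Suppose that a compensator with proper transfer matrix $G(\omega)$ stabilizes every plant. By compactness of $\mathbb B$, the closed-loop transfer matrix $T_B(\omega)=(\omega I-BG(\omega))^{-1}$ is bounded uniformly over $B\in\mathbb B$ and real $\omega\in(0,1]$.

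For each such $\omega$ that is not a pole of $G$, the preceding argument gives $B$ and $y\ne0$ with $y^TBG(\omega)=0$. Then $y^T=\omega y^TT_B(\omega)$, so $\|T_B(\omega)\|\ge1/\omega$. Letting $\omega\to0$ gives a contradiction. ∎

In contrast, (3) with the map (5) reaches $\sigma=\dot\sigma=0$ in finite time on this family. There are no internal dynamics, so $\gamma=\bar D=0$ and we may take $\rho=\alpha\ell/2$. For example, $\ell=1$ and $k=7$ work for every $\delta<2$ and every $\alpha>0$.

## 8 Conclusion

For polytopic plants with Hurwitz internal dynamics, full row rank of the input matrices is necessary for robust regulation. It is also sufficient for a generalized super-twisting design with a direction-dependent gain. The tuning, the reaching time and the guaranteed cost are explicit, and the cost can approach that of the ideal sliding motion. Constant gains suffice under (22), which is implied by the LMIs of [4] and [11].

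Two questions remain open. One is the best cost under a bound on the control magnitude. The other is whether the entire integrator state can be made to converge for redundant families such as that of Section 7.3.
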